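# Distributed Multiobjective Resource Allocation With Unknown Weights: Asymptotically Minimax Regret From Two Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**—This article considers $N$ agents that share $n$ resources. Each agent has $K$ strongly convex objectives with Lipschitz gradients, combined by its own unknown weights from the unit simplex. An allocation is assessed by its largest regret over all weights. A preference index is proposed in which the ideal points are shifted by a second price. On any undirected connected graph, a distributed algorithm that exchanges only the two prices converges exponentially to an allocation whose regret is at most $K^{1/p}(1+\kappa/(N-1))$ times the minimum. Here, $\kappa$ is the condition number of the objectives, and $p$ is any sufficiently large exponent. Two limits are also established. First, consider schemes that minimize a sum of strictly convex indices formed from local data alone, where an agent with identical objectives keeps that objective. Their best ratio is exactly $2$ for one resource and exactly $K$ for several, and every smaller ratio fails on arbitrarily large networks with bounded $\kappa$. Second, when $n$ is part of the input and $\kappa\le N$, no polynomial-time algorithm improves the excess $\kappa/N$ by more than a constant factor unless $\mathrm P=\mathrm{NP}$.

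**Index Terms**—Distributed algorithms, minimax regret, multiagent systems, multiobjective optimization, resource allocation.

## I. Introduction

Participants in a resource allocation network often have several conflicting objectives, such as operating cost, emissions, and equipment wear. Distributed multiobjective algorithms usually combine objectives through weights that are prescribed [1], [2] or averaged from stated priorities [3]. Suitable weights, however, are often unknown.

Li and Ding [4] formulated a multiobjective resource allocation problem (MRAP) in which the weights relating local objectives to network objectives are unknown. They sought a robust compromise that needs neither prior information nor a coordinator. In their method, each agent forms a weighted $L_p$ distance from its ideal point, following Yu [5], and the network minimizes the sum of these distances. Their analysis establishes convergence to this minimizer. It leaves open how much the minimizer can lose under the true weights, which index loses least, and whether a distributed method can approach the most robust allocation.

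The standard measure of such a loss is the maximum regret [6], which is difficult to minimize even centrally. The problem is NP-hard for linear programs with interval costs [7]. For resource allocation, special linear cases are tractable [8], and partially known utilities have been handled by mixed-integer programming [9]. The classical general guarantees are a factor $2$ for the midpoint of an interval or symmetric uncertainty set [10], [11], and a factor equal to the number of scenarios for the mean scenario [12]. The MRAP has $K^N$ extreme scenarios, and its weight set is not centrally symmetric when $K\ge3$.

This article shows that a large network can nevertheless attain nearly the minimax regret by local communication. The contributions, for strongly convex objectives with Lipschitz gradients, are as follows.

1. A distributed algorithm with two prices achieves the ratio $K^{1/p}(1+\kappa/(N-1))$, for any number of resources and any sufficiently large $p$ (Theorem 1).
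2. Local preference indices coordinated by one price, in the sense of Definition 2, cannot approach the ratio one. Their optimal ratio is $2$ for one resource and $K$ for several (Theorem 2). The index of [4], whose weights depend on network data, is treated separately. For $p=2$, it has no finite ratio (Section V-A).
3. For $\kappa\le N$ and an unrestricted number of resources, the order $\kappa/N$ cannot be improved in polynomial time, even centrally, unless $\mathrm P=\mathrm{NP}$ (Theorem 3).

Two earlier ideas enter the first result. Replacing the hindsight problem by its dual is an established way to bound regret from above [13], [14]. Duality gaps of large separable problems admit additive estimates, by the Shapley–Folkman lemma [15] or by independent randomization [16]. The new step is to bound the randomization error by the regret itself. This gives a sharp multiplicative estimate that is independent of $K$ and $n$. To our knowledge, no ratio tending to one was previously known for this problem.

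Section II gives preliminaries and formulates the problem. Section III presents the algorithm and its analysis. Section IV proves the two limits, Section V gives examples, and Section VI concludes the article.

*Notations:* The Euclidean norm is $\|\cdot\|$, and $\Delta$ is the unit simplex in $\mathbb R^K$. The conjugate of $f$ is $f^*(\mu)=\sup_y\{\mu^Ty-f(y)\}$. The pseudoinverse of a matrix $A$ is $A^\dagger$.

## II. Preliminaries and Problem Formulation

### A. Graph Theory

The agents are the vertices of a graph with adjacency coefficients $a_{ij}\in\{0,1\}$ and Laplacian $\mathcal L$. Let $\mathbf L=\mathcal L\otimes I_n$. If the graph is undirected and connected, then $\mathbf L$ is positive semidefinite. Its kernel consists of the vectors with $N$ equal blocks, and its range consists of those whose blocks sum to zero.

### B. Preliminary Lemmas

*Lemma 1 (see [17]):* Let $f$ be a closed proper convex function on $\mathbb R^n$.

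1. If $f$ is $m$-strongly convex with an $l$-Lipschitz gradient, then $f^*$ is $(1/l)$-strongly convex with a $(1/m)$-Lipschitz gradient. Moreover, $\nabla f^*(\mu)$ minimizes $f(y)-\mu^Ty$.
2. For $\tau>0$, the regularized Moreau envelope
$$f_\tau(x)=\min_y\Big\{f(y)+\frac{\|x-y\|^2}{2\tau}\Big\}+\frac\tau2\|x\|^2$$
is $\tau$-strongly convex with a $(\tau+1/\tau)$-Lipschitz gradient. It satisfies $f_\tau\le f+\frac\tau2\|\cdot\|^2$ and $(f_\tau)^*\le f^*+\frac\tau2\|\cdot\|^2$. If $x_\tau\to x$ as $\tau\to0$, then $\liminf f_\tau(x_\tau)\ge f(x)$.

A four-element set $S$ is said to be *split* by signs $\sigma_i\in\{\pm1\}$ if $\sum_{i\in S}\sigma_i=0$.

*Lemma 2 ([18]; see [19, Th. 3.1]):* Given a list of four-element sets, it is NP-hard to distinguish the case in which some signs split every set from the case in which every choice of signs leaves at least $1/13$ of the sets unsplit.

### C. Problem Formulation

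Consider $N\ge2$ agents. Agent $i$ has a decision $x_i\in\mathbb R^n$, a local resource $d_i$, and private objectives $C_i^1,\dots,C_i^K$, with $K\ge2$. The feasible set is
$$X=\Big\{x:\ \sum_{i=1}^Nx_i=\sum_{i=1}^Nd_i\Big\}.$$
The setting of [4] has $n=1$.

*Assumption 1:* Each $C_i^k:\mathbb R^n\to\mathbb R$ is $m_i$-strongly convex, with $m_i>0$, and has an $l_i$-Lipschitz gradient.

*Assumption 2:* The communication graph is undirected and connected.

Let $\kappa=\max_il_i/\min_im_i$. As in [4], the $k$th network objective is $\sum_i\varpi_i^kC_i^k(x_i)$, with unknown weights. We normalize the weights by $\varpi_i\in\Delta$ and write
$$J_\varpi(x)=\sum_{i=1}^N\sum_{k=1}^K\varpi_i^kC_i^k(x_i).$$

*Definition 1 (Regret):* The regret of $x\in X$ is
$$R(x)=\max_{\varpi\in\Delta^N}\Big[J_\varpi(x)-\min_{y\in X}J_\varpi(y)\Big].\tag{1}$$

Thus, whatever the weights are, no reallocation improves the $K$ network objectives by more than $R(x)$ in total. Exchanging the maximizations over $\varpi$ and $y$ gives
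$$R(x)=\max_{y\in X}\sum_{i=1}^N\delta_i(x_i,y_i),\qquad \delta_i(a,b)=\max_k\,[C_i^k(a)-C_i^k(b)].\tag{2}$$
The function $R$ is a maximum of $K^N$ strongly convex functions. It therefore has a unique minimizer $x^*$ on $X$. The aim is to find, by local communication, an allocation whose regret is close to $R^*=R(x^*)$.

*Remark 1:* Nonlinear preferences are also covered. If $\phi:\mathbb R^K\to\mathbb R$ is nondecreasing and $\phi(c+t\mathbf 1)=\phi(c)+t$, then $\phi(C_i(a))-\phi(C_i(b))\le\delta_i(a,b)$. Hence, $R$ is unchanged if all such local preferences are admitted, including ordered weighted averages.

## III. Distributed Algorithms and Convergence Analysis

For a price $\mu\in\mathbb R^n$, define the *shifted ideal point* and the corresponding deviation by
$$\hat x_i^k(\mu)=\operatorname*{argmin}_y\{C_i^k(y)-\mu^Ty\},$$
$$g_i^k(x_i,\mu)=C_i^k(x_i)+(C_i^k)^*(\mu)-\mu^Tx_i\ \ge0.$$
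Then $\nabla_xg_i^k=\nabla C_i^k(x_i)-\mu$ and $\nabla_\mu g_i^k=\hat x_i^k(\mu)-x_i$. The proposed index and its limit as $p_i\to\infty$ are
$$u_i(x_i,\mu)=\Big[\sum_{k=1}^Kg_i^k(x_i,\mu)^{p_i}\Big]^{1/p_i},\qquad \bar u_i(x_i,\mu)=\max_kg_i^k(x_i,\mu).\tag{3}$$
Let $U=\sum_iu_i$, $\bar U=\sum_i\bar u_i$, and $p=\min_ip_i$. Then
$$\bar U\le U\le K^{1/p}\,\bar U.\tag{4}$$
For $\mu=0$, the index $u_i$ is the usual $L_p$ distance from the ideal point. Here, $\mu$ will be optimized together with $x$.

We first relate this index to the regret. Agents with the same list of objectives are said to be of the same *type*. A network is *$M$-fold* if every type present has at least $M$ members. Let $r=\min\{n,K-1\}$ and
$$H_j=\sum_{i\ne j}\frac1{l_i},\qquad \eta=\max_j\frac1{m_jH_j}\le\frac{\kappa}{N-1}.$$

*Lemma 3:* Under Assumption 1, every $x\in X$ satisfies
$$R(x)\le\min_\mu\bar U(x,\mu)\le(1+\eta)R(x).\tag{5}$$
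If the network is $M$-fold with $M>r$, and $x$ is constant on each type, then $1+\eta$ can be replaced by $M/(M-r)$.

*Proof:* For any $\mu$, put $f_i^k(y)=C_i^k(y)-\mu^Ty$. The price terms cancel between feasible allocations, so
$$R(x)=\max_{y\in X}\ \max_{k_1,\dots,k_N}\ \sum_i\big[f_i^{k_i}(x_i)-f_i^{k_i}(y_i)\big].\tag{6}$$
Since $g_i^k(x_i,\mu)=f_i^k(x_i)-\min f_i^k$, the first inequality follows.

Now let $\mu$ minimize the strongly convex function $\bar U(x,\cdot)$. Call $k$ *active* for agent $i$ if $g_i^k=\bar u_i$ at $(x_i,\mu)$, and put $s_i^k=\hat x_i^k(\mu)-x_i$. The optimality condition for $\mu$ provides $\theta_i\in\Delta$, supported on active indices, such that
$$\sum_i\sum_k\theta_i^ks_i^k=0.\tag{7}$$
For active $k$ and $t\in[0,1]$, strong convexity gives
$$f_i^k(x_i)-f_i^k(x_i+ts_i^k)\ge t\bar u_i+\frac{m_i}2t(1-t)\|s_i^k\|^2.\tag{8}$$

Draw the indices $k_i$ independently with distributions $\theta_i$. Write $s_i=s_i^{k_i}$ and $\tilde s_i=s_i-\mathbb Es_i$, and define
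$$y_i=x_i+ts_i+\xi_i,\qquad \xi_i=-\frac t{l_i}\sum_{j\ne i}\frac{\tilde s_j}{H_j}.$$
Thus, the fluctuation of each agent is absorbed by the others. By (7), $\sum_i\xi_i=-t\sum_j\tilde s_j=-t\sum_js_j$, so $y\in X$ for every outcome.

The vector $\xi_i$ has mean zero and is independent of $k_i$. The Lipschitz gradient therefore gives
$$\mathbb Ef_i^{k_i}(y_i)\le\mathbb Ef_i^{k_i}(x_i+ts_i)+\frac{l_i}2\mathbb E\|\xi_i\|^2.\tag{9}$$
By independence of the $\tilde s_j$,
$$\sum_il_i\,\mathbb E\|\xi_i\|^2=t^2\sum_j\frac{\mathbb E\|\tilde s_j\|^2}{H_j}\le t^2\eta\sum_jm_j\,\mathbb E\|s_j\|^2.\tag{10}$$
The maximum in (6) is at least the expectation. Applying (8)–(10) yields
$$R(x)\ge t\,\bar U(x,\mu)+\frac t2(1-t-t\eta)\sum_jm_j\,\mathbb E\|s_j\|^2.$$
The choice $t=1/(1+\eta)$ proves (5).

For the last assertion, average the $\theta_i$ within each type $T$. By Carathéodory's theorem, the average can be replaced by a distribution $\theta_T$ on at most $r+1$ active indices with the same mean displacement. Let $t=1-r/M$ and $N_T^k=\lceil t|T|\theta_T^k\rceil$. Then
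$$\sum_kN_T^k<t|T|+r+1\le|T|+1,$$
so disjoint groups of $N_T^k$ agents can be selected from $T$.

For each $k$ with $\theta_T^k>0$, give objective $k$ to the $k$th group and move each member by the fraction $t|T|\theta_T^k/N_T^k\le1$ of $s_i^k$. Leave the other agents in place. The resulting allocation is feasible by (7). Hence, (6) and (8) give $R(x)\ge t\bar U(x,\mu)$. ∎

Next, we present the algorithm. Agent $i$ chooses a finite exponent
$$p_i\ge3\sqrt{l_i/m_i}\,\ln K\tag{11}$$
and runs
$$\lambda_i=\nabla_xu_i(x_i,\mu_i)+\mu_i\tag{12a}$$
$$\dot x_i=-\sum_ja_{ij}(\lambda_i-\lambda_j)\tag{12b}$$
$$\dot\mu_i=-\nabla_\mu u_i(x_i,\mu_i)-(x_i-d_i)-z_i\tag{12c}$$
$$\dot z_i=\sum_ja_{ij}(\mu_i-\mu_j)\tag{12d}$$
with $x_i(0)=d_i$, $z_i(0)=0$, and arbitrary $\mu_i(0)$. This combines the Laplacian gradient method [20] with integral consensus feedback [21].

The index $u_i$ need not be jointly convex. The following lemma shows that it becomes so after adding a term whose sum over the agents does not depend on $x\in X$.

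*Lemma 4:* Under Assumption 1 and (11), the function $F_i(x_i,\mu)=u_i(x_i,\mu)+\mu^Tx_i$ is jointly strongly convex and has a Lipschitz gradient.

*Proof:* We omit the subscript $i$, and put $\chi=\sqrt{l/m}\ge1$. Since $\ln(1+1/(2\chi))\ge1/(3\chi)$, condition (11) implies $K^{1/p}\le1+1/(2\chi)$. It also implies $p>2$.

By Hölder's inequality, $u=\max_\omega\sum_k\omega^kg^k$, where $\omega\ge0$ ranges over the unit sphere of the norm dual to the $p$-norm. The sum $S=\sum_k\omega^k$ lies in $[1,K^{1/p}]$. Define
$$Q(x,\mu)=\frac m2\|x\|^2+\frac1{2l}\|\mu\|^2,$$
so that $|\mu^Tx|\le\chi Q$. We have
$$\sum_k\omega^kg^k+\mu^Tx-\frac Q2=\sum_k\omega^k\big[C^k+(C^k)^*-Q\big]+\Big[\big(S-\tfrac12\big)Q-(S-1)\mu^Tx\Big].$$
The first sum on the right is convex by Lemma 1. The last bracket is a nonnegative quadratic form, because $(S-1)\chi\le1/2$, and is therefore convex. Maximizing over $\omega$ shows that $F-Q/2$ is convex.

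Each $g^k$ is nonnegative and has a $\beta$-Lipschitz gradient in $w=(x,\mu)$, where $\beta=\max\{l,1/m\}+1$. Hence, $\|\nabla g^k\|^2\le2\beta g^k\le2\beta u$. Where $u>0$,
$$\nabla u=\sum_k\omega^k\nabla g^k,\qquad\omega^k=(g^k/u)^{p-1}\in[0,1].\tag{13}$$
It follows that $\|\nabla u\|\le K\sqrt{2\beta u}$ and $\|\nabla\omega^k\|\le(p-1)(K+1)\sqrt{2\beta/u}$. Thus, $\nabla u$ has Lipschitz constant $K\beta+2\beta(p-1)K(K+1)$ along any segment on which $u>0$.

If $u(w_0)=0$, then $u(w)\le K\beta\|w-w_0\|^2/2$. Therefore, $\nabla u(w_0)=0$ and $\|\nabla u(w)\|\le K^{3/2}\beta\|w-w_0\|$. Applying this estimate to both endpoints covers every segment that contains a zero of $u$. ∎

The main result can now be stated.

*Theorem 1:* Under Assumptions 1 and 2 and condition (11), the solution of (12) satisfies $x(t)\in X$ for all $t\ge0$. It converges exponentially to an allocation $x^\circ$ with
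$$R(x^\circ)\le K^{1/p}(1+\eta)R^*\le K^{1/p}\Big(1+\frac\kappa{N-1}\Big)R^*.\tag{14}$$
If the network is $M$-fold with $M>r$, then, regardless of $\kappa$,
$$R(x^\circ)\le K^{1/p}\frac M{M-r}R^*.\tag{15}$$

*Proof:* Let $\boldsymbol\mu=\mathrm{col}(\mu_1,\dots,\mu_N)$ and
$$\Phi(x,\boldsymbol\mu)=\sum_i\big[F_i(x_i,\mu_i)-\mu_i^Td_i\big].$$
By Lemma 4, $\Phi$ is $\alpha$-strongly convex with a $\Lambda$-Lipschitz gradient for some $\alpha,\Lambda>0$. The compact form of (12) is
$$\dot x=-\mathbf L\nabla_x\Phi,\qquad\dot{\boldsymbol\mu}=-\nabla_{\boldsymbol\mu}\Phi-z,\qquad\dot z=\mathbf L\boldsymbol\mu.\tag{16}$$
This system is globally Lipschitz, and it conserves $\sum_ix_i$ and $\sum_iz_i$. In particular, $x(t)\in X$.

When $x\in X$ and all $\mu_i$ equal $\mu$, we have $\Phi=U(x,\mu)$. Hence, $U$ has a unique minimizer $(x^\circ,\mu^\circ)$ on $X\times\mathbb R^n$. Write $\nabla\Phi^\circ$ for the gradient at $(x^\circ,\mathbf 1\otimes\mu^\circ)$. By optimality, $\mathbf L\nabla_x\Phi^\circ=0$, and the blocks of $z^\circ=-\nabla_{\boldsymbol\mu}\Phi^\circ$ sum to zero. This defines an equilibrium of (16).

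Denote deviations from this equilibrium by tildes. Let $\tilde w=(\tilde x,\tilde{\boldsymbol\mu})$ and $e=\nabla\Phi-\nabla\Phi^\circ$. Both $\tilde x$ and $\tilde z$ remain in the range of $\mathbf L$. On this subspace, the Lyapunov candidate
$$V=\tfrac12\tilde x^T\mathbf L^\dagger\tilde x+\tfrac12\|\tilde{\boldsymbol\mu}\|^2+\tfrac12\tilde z^T\mathbf L^\dagger\tilde z$$
is positive definite, and $\dot V=-\tilde w^Te\le-\alpha\|\tilde w\|^2$. Moreover,
$$\frac d{dt}\tilde{\boldsymbol\mu}^T\tilde z=-e_{\boldsymbol\mu}^T\tilde z-\|\tilde z\|^2+\tilde{\boldsymbol\mu}^T\mathbf L\tilde{\boldsymbol\mu}\le-\tfrac12\|\tilde z\|^2+\big(\tfrac12\Lambda^2+\|\mathbf L\|\big)\|\tilde w\|^2.$$
For small $\epsilon>0$, the function $W=V+\epsilon\tilde{\boldsymbol\mu}^T\tilde z$ is therefore positive definite and satisfies $\dot W\le-cW$ for some $c>0$. This proves exponential convergence.

Finally, (4) and Lemma 3 give
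$$R(x^\circ)\le U(x^\circ,\mu^\circ)\le\min_\mu U(x^*,\mu)\le K^{1/p}\min_\mu\bar U(x^*,\mu)\le K^{1/p}(1+\eta)R^*.$$
Permuting agents of the same type preserves $R$ and $X$. The unique minimizer $x^*$ is thus constant on types, and the last assertion of Lemma 3 gives (15). ∎

The implementation is summarized in Algorithm 1.

> **Algorithm 1: Two-Price Algorithm for Agent $i$**
>
> **Initialization:** Choose $p_i$ according to (11). Set $x_i=d_i$ and $z_i=0$, and choose any $\mu_i$.
>
> **Preference formulation:** Compute the points $\hat x_i^k(\mu_i)$ and the gradient (13), which is zero if $u_i=0$.
>
> **Compromise:** Exchange $\lambda_i$ and $\mu_i$ with the neighbors, and update by (12).

*Remark 2:* Condition (11) uses only local data. Each agent transmits $2n$ scalar signals, irrespective of $K$. The shifted ideal points are assumed to be computed exactly, and they have a closed form for quadratic objectives. The ratio in (14) does not depend on the graph, whereas the convergence rate depends on both the graph and the exponents. If, in addition, $p\ge N\ln K$, the ratio is $1+O(\kappa/N)$.

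## IV. Performance Limits

### A. Local Preference Indices

*Definition 2 (Local Rule):* A local rule assigns to each agent a strictly convex index $v_i:\mathbb R^n\to\mathbb R$ that is determined by its objectives, $d_i$, and $N$. If the objectives of an agent coincide, its index is that objective up to an additive constant. The rule returns the minimizer of $\sum_iv_i(x_i)$ on $X$, which is assumed to exist.

The output of a local rule is supported by one price, namely, a common subgradient of the indices. Put $J=2$ if $n=1$, and $J=K$ if $n\ge2$.

*Theorem 2:* Under Assumption 1, the following statements hold.

1. The local rule given by
$$\nabla v_i=\tfrac12\Big(\max_k\nabla C_i^k+\min_k\nabla C_i^k\Big)\ \ \text{if }n=1,\qquad v_i=\frac1K\sum_kC_i^k\ \ \text{if }n\ge2\tag{17}$$
always returns an allocation $x$ with $R(x)\le JR^*$.
2. For every $\rho\in[1,J)$, there exist $\kappa_0$ and $M_0$ with the following property. For every $M\ge M_0$ and every local rule, there is an $M$-fold network with $N=2M$ and $\kappa\le\kappa_0$ on which the output satisfies $R(x)>\rho R^*$.

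*Proof of 1):* We claim that the output $x$ satisfies
$$\sum_i\delta_i(x_i,y_i)\le(J-1)\sum_i\delta_i(y_i,x_i)\quad\forall y\in X.\tag{18}$$
For $n=1$, the derivatives in (17) are continuous and strongly increasing, and they take a common value $\lambda$ at $x$. By convexity,
$$\delta_i(x_i,y_i)-\delta_i(y_i,x_i)\le\max_k\big[\nabla C_i^k(x_i)(x_i-y_i)\big]+\min_k\big[\nabla C_i^k(x_i)(x_i-y_i)\big]=2\lambda(x_i-y_i).$$
Summation gives (18).

For $n\ge2$, we use the classical averaging argument [12]. The maximum of $K$ numbers is at most their sum minus $K-1$ times their minimum. Hence,
$$\delta_i(x_i,y_i)\le K[v_i(x_i)-v_i(y_i)]+(K-1)\delta_i(y_i,x_i),$$
and (18) follows from the optimality of $x$.

Each $\delta_i$ satisfies the triangle inequality. By (2) and (18),
$$R(x)\le R^*+\sum_i\delta_i(x_i,x_i^*)\le R^*+(J-1)\sum_i\delta_i(x_i^*,x_i)\le JR^*.$$

*Proof of 2):* We construct $J$ networks with one type in common. A ratio below $J$ will force the index of that type to increase along every edge of a closed polygon. Repeating objectives does not change $R$, so it suffices to specify $J$ objectives.

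*Step 1 (Construction).* Let $P\subset\mathbb R^n$ be a convex polygon with vertices $\pi_1,\dots,\pi_J$ in cyclic order, or a segment if $J=2$. Indices are taken modulo $J$. Choose vertex values such that
$$\varphi^k(\pi_{j+1})-\varphi^k(\pi_j)=\alpha_j^k:=\begin{cases}J-1,&k=j\\-1,&k\ne j.\end{cases}$$
This is possible because $\sum_j\alpha_j^k=0$. Extend $\varphi^k$ to the largest convex function on $P$ with these values, and set it to $+\infty$ outside $P$.

Let $e_j=\pi_{j+1}-\pi_j$ and $\hat e_j=e_j/\|e_j\|^2$. Let $h_j$ be an outward normal of the $j$th edge in the plane of $P$, with $h_j=0$ if $J=2$. Put
$$\ell_j(y)=\hat e_j^T(y-\pi_j),\qquad\nu_j(y)=h_j^T(\pi_j-y).$$
Then $\nu_j\ge0$ on $P$. If the $h_j$ are long enough, there is $\gamma>0$ such that, for all $y\in P$, all $k$, and all $\sigma\in[1/2,J]$,
$$\varphi^k(y)-\varphi^k(\pi_j)\ge\alpha_j^k\ell_j(y)-\tfrac12\nu_j(y)\tag{19}$$
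$$\sigma\ell_j(y)+\tfrac12\nu_j(y)\ge\gamma\|y-\pi_j\|.\tag{20}$$
Indeed, both inequalities need only be checked at the vertices. They hold at $\pi_j$ and $\pi_{j+1}$ for small $\gamma$, and $\nu_j>0$ at every other vertex.

Fix $\rho'\in(\rho,J)$, and choose $M_0>r$ with $\rho M_0/(M_0-r)\le\rho'$. Choose $c\in(0,1/4)$ with $J-1-c>(\rho'-1)(1+c)$, and put $\zeta_j=c\hat e_j+h_j$. Then choose $\epsilon\in(0,1/(4J))$ so small that
$$\sigma:=J-1-c-J\epsilon>(\rho'-1)(1+c),\qquad\frac{2\epsilon}\gamma\sum_j\|\zeta_j\|<c.\tag{21}$$
Note that $\sigma\in[1/2,J]$. Define $\psi^j(b)=\zeta_j^Tb$ if $\hat e_j^Tb\ge0$, and $\psi^j(b)=+\infty$ otherwise.

For $\tau>0$, network $j$ consists of two groups of $M$ agents, with objectives smoothed as in Lemma 1:

- The first group has objectives $\varphi_\tau^1,\dots,\varphi_\tau^J$ and $d_i=0$.
- The second group has all objectives equal to $\psi_\tau^j$ and $d_i=\pi_j+\epsilon e_j$.

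Assumption 1 holds with $\kappa=1+\tau^{-2}$.

*Step 2 (Optimal regret).* Consider the allocation $\pi_j$ for the first group and $\epsilon e_j$ for the second, at the price $\mu=h_j-\hat e_j$. Since $\alpha_j^k+1\in\{0,J\}$, (19) and (20) give, on $P$,
$$\varphi^k(y)-\varphi^k(\pi_j)-\mu^T(y-\pi_j)\ge(\alpha_j^k+1)\ell_j(y)+\tfrac12\nu_j(y)\ge0.$$
Thus, the deviations of the unsmoothed first group vanish. The deviation of $\psi^j$ is $(1+c)\epsilon$. By Lemmas 1 and 3,
$$R^*/M\le(1+c)\epsilon+O(\tau),\tag{22}$$
uniformly in $M$.

*Step 3 (Outputs of the rule).* Suppose that the assertion is false. Then, along a sequence $\tau\to0$, there are $M\ge M_0$ and a local rule, both possibly depending on $\tau$, that achieve the ratio $\rho$ on all $J$ networks.

For each $\tau$, the first group has the same index $v$ in all these networks. By strict convexity, the output on network $j$ assigns a common $y_j$ to the first group and $b_j=\pi_j+\epsilon e_j-y_j$ to the second. Optimality gives
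$$\nabla\psi_\tau^j(b_j)\in\partial v(y_j).\tag{23}$$
Fix $k\ne j$, and define
$$T_j=(1-\epsilon)\big[\varphi_\tau^j(y_j)-\varphi_\tau^j(\pi_j)\big]+\epsilon\big[\varphi_\tau^k(y_j)-\varphi_\tau^k(\pi_{j+1})\big]+\psi_\tau^j(b_j)-\psi_\tau^j(0).$$
Because $y_j+b_j=(1-\epsilon)\pi_j+\epsilon\pi_{j+1}$, subtracting a common linear function from all objectives leaves $T_j$ unchanged. Hence, $MT_j\le\bar U$ at the output, for every price. The last assertion of Lemma 3 and (22) imply
$$T_j\le\rho'(1+c)\epsilon+O(\tau).\tag{24}$$

We have $\varphi_\tau^k(y)\ge\min\varphi^k+\operatorname{dist}(y,P)^2/(2\tau)$ for every $k$, and $\psi_\tau^j(b)\ge\zeta_j^Tb-\tau\|\zeta_j\|^2/2$. Therefore, (24) keeps $y_j$ bounded. Passing to a subsequence, $y_j\to\bar y_j\in P$ for every $j$. Lemma 1 and (19) give, with $\ell_j$ and $\nu_j$ evaluated at $\bar y_j$,
$$\begin{aligned}\liminf T_j&\ge(1-\epsilon)\big[(J-1)\ell_j-\tfrac12\nu_j\big]+\epsilon\big[1-\ell_j-\tfrac12\nu_j\big]+c(\epsilon-\ell_j)+\nu_j\\&=(1+c)\epsilon+\sigma\ell_j+\tfrac12\nu_j.\end{aligned}$$
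By (21) and (24), $\sigma\ell_j+\nu_j/2<\sigma\epsilon$. Together with (20), this yields
$$\ell_j(\bar y_j)<\epsilon,\qquad\|\bar y_j-\pi_j\|\le J\epsilon/\gamma.\tag{25}$$

*Step 4 (Contradiction).* The first inequality in (25) places the limit of $b_j$ in the interior of the domain of $\psi^j$. Consequently, $\nabla\psi_\tau^j(b_j)=\zeta_j+\tau b_j$ for small $\tau$, and this tends to $\zeta_j$. By (23),
$$v(y_{j+1})-v(y_j)\ge\nabla\psi_\tau^j(b_j)^T(y_{j+1}-y_j).$$
Sum over the cycle and pass to the limit. Since $\zeta_j^Te_j=c$, (25) and (21) give
$$0\ge\sum_j\zeta_j^T(\bar y_{j+1}-\bar y_j)\ge Jc-\frac{2J\epsilon}\gamma\sum_j\|\zeta_j\|>0,$$
which is a contradiction. ∎

*Remark 3:* On the networks in this proof, the ratio of Algorithm 1 tends to one as $N$ and $p$ grow. The second price therefore removes a factor $2$ for one resource and a factor $K$ for several. For small networks with one resource, (17) is a useful alternative, since its guarantee does not involve $\kappa$.

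### B. Centralized Algorithms

*Theorem 3:* Let $\kappa(N)\ge1$ be rational and computable in time polynomial in $N$, and let $c_0=1/20000$. Consider networks with $K=3$ diagonal quadratic objectives whose curvatures lie in $[1,\kappa(N)]$, with $n$ part of the input. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns $x\in X$ with
$$R(x)\le\Big(1+c_0\min\Big\{1,\frac{\kappa(N)}N\Big\}\Big)R^*.\tag{26}$$

*Proof:* Take an instance of Lemma 2 with $q$ sets on the elements $1,\dots,N-1$, so that $N\ge5$. Repeat each set $q$ times to obtain $S_1,\dots,S_{q^2}$. Index the resources by $j=0,\dots,q^2$, let all $d_i=0$, and write $\kappa=\kappa(N)$.

Every objective of agent $i$ has the form $\frac12\sum_jw_{ij}(x_{ij}-b_{ij})^2$ for some center $b_i$. Here, $w_{ij}=1$ if $j=0$, $i=N$, or $i\in S_j$, and $w_{ij}=\kappa$ otherwise. The centers are as follows.

- Agent $i<N$ has the centers $\pm(0,\chi_i)$, one of them repeated. The vector $\chi_i$ is the indicator of the sets that contain $i$.
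- Agent $N$ has the centers $(h_1,\mathbf 0)$ and $(-h_2,\pm4\cdot\mathbf 1)$, where $h_1=4q+qN/(N-1)$ and $h_2=4q-qN/(N-1)$.

For a given choice of centers, the minimum total cost on $X$ is
$$\frac{(\sum_ib_{i0})^2}{2N}+\sum_{j\ge1}\frac{(\sum_ib_{ij})^2}{2s},\qquad s=5+\frac{N-5}\kappa.\tag{27}$$
If agent $N$ uses its first center, the least value of the last sum is $D/(2s)$, where
$$D=\min_{\sigma\in\{\pm1\}^{N-1}}\sum_{j\ge1}\Big(\sum_{i\in S_j}\sigma_i\Big)^2.$$
For its other centers, the least value is zero and is attained by constant signs.

Negating all resources $j\ge1$ preserves $R$ and $X$. By convexity, $R(x)\ge R(x')$, where $x'$ keeps the entries $t_i=x_{i0}$ and is zero elsewhere. Using (27) and $(1-1/N)(h_1^2-h_2^2)=16q^2$, we obtain
$$R(x')=R_0+\tfrac12\|t\|^2+\max\Big\{-h_1t_N-\frac D{2s},\ h_2t_N\Big\},\tag{28}$$
where $R_0=2q^2+(1-1/N)h_1^2/2\le16q^2$. In particular, $R^*\le R_0$.

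Put $\theta=q/(52s)$. Since $h_2\ge2q$ and $\min\{1,\kappa/N\}\le6/s$, any $x$ satisfying (26) obeys
$$R(x)\le R^*+\frac{q^2}{208s}\le R^*+\frac{h_2\theta}8.\tag{29}$$

If all sets can be split, then $D=0$. In this case, (28) and (29) give $t_N\ge-\theta/8$.

In the other case of Lemma 2, $D\ge4q^2/13$, so $D/(2s)\ge(h_1+h_2)\theta$. Evaluating (28) at $t_N=-\theta$ and $t_i=\theta/(N-1)$ for $i<N$ shows that
$$R^*\le R_0+\theta^2-h_2\theta\le R_0-h_2\theta/2.$$
Now (28) and (29) give $t_N\le-3\theta/8$. Comparing $x_{N0}$ with $-\theta/4$ therefore distinguishes the two cases. ∎

*Remark 4:* The reduction uses a growing number of resources. No optimality of the order $\kappa/N$ is claimed for fixed $n$ or for $\kappa>N$.

## V. Analytical Examples

### A. Comparison With the Ideal-Point Index

Let $n=1$, $K=2$, and $d_i=0$, and give every agent the first objective $1+x+x^2/2$. Half of the agents have the second objective $1+x+x^2$, and the others have $1+x+2x^2$. All derivatives equal one at the origin. Hence, $x=0$ uniquely minimizes $J_\varpi$ for every $\varpi$, and $R^*=0$. By Theorem 1, Algorithm 1 converges to this allocation.

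The method of [4] assigns weights in proportion to the absolute costs at the single-objective optima, so here all weights equal $1/2$. At the origin, the deviations from the ideal values are $(1/2,1/4)$ and $(1/2,1/8)$ for the two types. Their weighted $L_2$ indices have slopes $3/\sqrt{10}$ and $5/\sqrt{34}$, respectively.

Since these slopes differ, that method returns an allocation $x\ne0$. This allocation is strictly worse than the origin in both totals $\sum_iC_i^k$, and it has positive regret. Thus, no finite ratio holds. This is consistent with the convergence result of [4], which concerns the minimization of the index itself.

### B. Sharpness and Network Size

Let $n=1$ and $d_i=0$. Give agent 1 the objectives $(x\pm1)^2/2$, and let every objective of the other agents be $\kappa x^2/2$. Then $\eta=\kappa/(N-1)$, and direct calculation gives
$$\min_\mu\bar U(0,\mu)=\frac12,\qquad R(0)=\frac12-\frac1{2(1+(N-1)/\kappa)}=\frac1{2(1+\eta)}.$$
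The constant in (5) is therefore attained for every $N$ and $\kappa$.

For the six microgrids in [4, Table I], $\eta\approx9.5$, so the factor $2$ of (17) is the better guarantee. Suppose instead that each microgrid occurs 20 times, giving 120 agents. Since $l_i/m_i<58$, the exponent $p_i=100$ satisfies (11). By (15), the regret of the limit allocation is then less than $1.07$ times the minimum.

## VI. Conclusion

This article has studied multiobjective resource allocation with unknown local weights and smooth strongly convex objectives. Shifting the ideal points by a second price turns the $L_p$ index into a multiplicative approximation of the worst-case regret. The resulting distributed algorithm converges exponentially, and its regret ratio tends to one as the network and the exponents grow with $\kappa$ fixed. Local rules are limited to the ratio $2$ for one resource and $K$ for several. With an unrestricted number of resources and $\kappa\le N$, the remaining excess $\kappa/N$ is of optimal order for polynomial-time algorithms unless $\mathrm P=\mathrm{NP}$.

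## References

[1] S. Yang, Q. Liu, and J. Wang, "A collaborative neurodynamic approach to multiple-objective distributed optimization," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 29, no. 4, pp. 981–992, 2018.

[2] J. Chen and A. H. Sayed, "Distributed Pareto optimization via diffusion strategies," *IEEE J. Sel. Topics Signal Process.*, vol. 7, no. 2, pp. 205–220, 2013.

[3] M. J. Blondin and M. Hale, "A decentralized multi-objective optimization algorithm," *J. Optim. Theory Appl.*, vol. 189, pp. 458–485, 2021.

[4] Z. Li and Z. Ding, "Distributed multiobjective optimization for network resource allocation of multiagent systems," *IEEE Trans. Cybern.*, vol. 51, no. 12, pp. 5800–5810, 2021.

[5] P. L. Yu, "A class of solutions for group decision problems," *Manag. Sci.*, vol. 19, no. 8, pp. 936–946, 1973.

[6] L. J. Savage, "The theory of statistical decision," *J. Amer. Statist. Assoc.*, vol. 46, pp. 55–67, 1951.

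[7] I. Averbakh and V. Lebedev, "On the complexity of minmax regret linear programming," *Eur. J. Oper. Res.*, vol. 160, pp. 227–231, 2005.

[8] I. Averbakh, "Minmax regret linear resource allocation problems," *Oper. Res. Lett.*, vol. 32, pp. 174–180, 2004.

[9] C. Boutilier, R. Das, J. O. Kephart, G. Tesauro, and W. E. Walsh, "Cooperative negotiation in autonomic systems using incremental utility elicitation," in *Proc. Conf. Uncertainty Artif. Intell.*, 2003, arXiv:1212.2443.

[10] A. Kasperski and P. Zieliński, "An approximation algorithm for interval data minmax regret combinatorial optimization problems," *Inf. Process. Lett.*, vol. 97, pp. 177–180, 2006.

[11] E. Conde, "On a constant factor approximation for minmax regret problems using a symmetry point scenario," *Eur. J. Oper. Res.*, vol. 219, pp. 452–457, 2012.

[12] H. Aissi, C. Bazgan, and D. Vanderpooten, "Min–max and min–max regret versions of combinatorial optimization problems: A survey," *Eur. J. Oper. Res.*, vol. 197, pp. 427–438, 2009.

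[13] W. Wu, M. Iori, S. Martello, and M. Yagiura, "Exact and heuristic algorithms for the interval min-max regret generalized assignment problem," *Comput. Ind. Eng.*, vol. 125, pp. 98–110, 2018.

[14] M. Poursoltani and E. Delage, "Adjustable robust optimization reformulations of two-stage worst-case regret minimization problems," *Oper. Res.*, vol. 70, no. 5, pp. 2906–2930, 2022.

[15] J.-P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Math. Oper. Res.*, vol. 1, no. 3, pp. 225–245, 1976.

[16] J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, and C. Wan, "Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution," *SIAM J. Optim.*, vol. 33, no. 4, pp. 3083–3113, 2023.

[17] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Berlin, Germany: Springer, 1998.

[18] V. Guruswami, "Inapproximability results for set splitting and satisfiability problems with no mixed clauses," *Algorithmica*, vol. 38, pp. 451–469, 2004.

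[19] D. A. Spielman and P. Zhang, "Hardness results for Weaver's discrepancy problem," 2022, arXiv:2205.01482.

[20] L. Xiao and S. Boyd, "Optimal scaling of a gradient method for distributed resource allocation," *J. Optim. Theory Appl.*, vol. 129, pp. 469–488, 2006.

[21] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, pp. 254–264, 2015.
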